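# Realization, dimension and solution sets in set optimization with the Minkowski difference order

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine which systems of $\epsilon$-m relations can occur in a set optimization problem with a compact feasible set and a continuous compact-valued objective, for a closed convex pointed ordering cone with nonempty interior. Each such system is described by a margin function, which is upper semicontinuous, vanishes on the diagonal and satisfies a reverse triangle inequality. We prove that all margin functions occur if and only if the image space has dimension at least two, and that all occur with convex values if and only if it has dimension at least three. For $N$ feasible points and margins at most one, convex values of bounded diameter suffice in dimension three, whereas the least diameter needed in the plane has exact order $N$ in the worst case. In dimension at least two, we also describe all possible families of exact and approximate solution sets. It follows that an upper Painlevé-Kuratowski convergence theorem stated by Li and Yang needs an additional hypothesis, which we identify, and that DH-well-posedness at every weak solution does not imply generalized L-well-posedness.

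**Keywords:** set optimization; Minkowski difference; approximate solution; realization; Painlevé-Kuratowski convergence; well-posedness

**Mathematics Subject Classification:** 49J53, 90C31, 52A10, 06A06

## 1. Introduction

In the set approach to set-valued optimization, which goes back to Kuroiwa [1], decisions are ranked by comparing their whole image sets; see [2] for an account. Karaman et al. [3] based such a comparison on the Minkowski difference. In their m-relation, one set precedes another if it can be moved into the other by a vector of the ordering cone.

Several authors have studied stability for this relation. Ansari et al. [4] treated the Painlevé-Kuratowski convergence of solution sets, and Zhou et al. [5] treated well-posedness. Li and Yang [6] added a tolerance $\epsilon\ge0$ to the relation, scalarized the resulting approximate solutions, and studied their convergence for continuous compact-valued objectives on compact sets. They also introduced three notions of well-posedness. To know how far such results can be improved, one needs to know which systems of $\epsilon$-m relations these hypotheses allow.

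Related representation problems have been studied in order theory. Hubička and Nešetřil [7] represented all countable partial orders by inclusion of convex polygons. Alon and Scheinerman [8] showed that sets with finitely many degrees of freedom cannot represent all finite partial orders. In Lorentzian geometry, Minguzzi [9] represented upper semicontinuous time separations by families of real functions. These works do not address how far one set can be translated inside another, which is what the $\epsilon$-m relations record.

In this paper, we show that three evident axioms describe the $\epsilon$-m relations of continuous compact-valued objectives on compact sets completely. Image dimension two is necessary and sufficient for this, and dimension three is necessary and sufficient if the values must be convex. The obstruction for planar convex values is quantitative. Every finite system satisfying the axioms can be realized in the plane, but some systems on $N$ points, with margins at most one, require a value whose diameter has order $N$. This order is optimal. To our knowledge, these results are new.

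Section 2 introduces margin functions. Section 3 proves the realization theorem, and Section 4 proves the planar lower bound. Section 5 classifies the solution sets and draws the consequences for the convergence and well-posedness results of [6].

## 2. Preliminaries

Let $X$ and $Y\ne\{0\}$ be real normed spaces, let $K\subseteq Y$ be a closed convex pointed cone, and fix $e\in\operatorname{int}K$. For nonempty $A,B\subseteq Y$, put $B\dot-A:=\{k\in Y:k+A\subseteq B\}$. For $\epsilon\ge0$, the relations of [6] can be written as

$$A\le^m_\epsilon B\iff (B\dot-A)\cap(\epsilon e+K)\neq\emptyset,$$

$$A<^m_\epsilon B\iff (B\dot-A)\cap(\epsilon e+\operatorname{int}K)\neq\emptyset .$$

We omit the subscript when $\epsilon=0$. We will often use the fact that $A\dot-A=\{0\}$ for every nonempty bounded set $A$. It follows by iterating the inclusion $k+A\subseteq A$.

All set-valued mappings below have nonempty compact values. Continuity means continuity in the Hausdorff metric, which for such mappings is equivalent to upper and lower semicontinuity together. For a nonempty set $G\subseteq X$, consider

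$$(\mathrm{SOP})\qquad \min F(x)\quad\text{s.t. } x\in G .$$

**Definition 2.1.** [6] Let $\epsilon\geq 0$.

(i) $E_m(\epsilon,G)$ is the set of $x\in G$ for which no $y\in G$ satisfies $F(y)\le^m_\epsilon F(x)$ and $F(y)\ne F(x)$.

(ii) $W_m(\epsilon,G)$ is the set of $x\in G$ for which no $y\in G$ satisfies $F(y)<^m_\epsilon F(x)$.

The sets of m-minimal and weak m-minimal solutions are $E_m(G):=E_m(0,G)$ and $W_m(G):=W_m(0,G)$.

With the convention $\sup\emptyset=-\infty$, put

$$\tau_F(x,y):=\sup\{\epsilon\ge0:F(x)\le^m_\epsilon F(y)\}.$$

In terms of the scalarization $I^m_e(A,B):=\inf\{t\in\mathbb R:A\le^m te+B\}$ of [3], $\tau_F(x,y)$ equals $-I^m_e(F(x),F(y))$ when this number is nonnegative, and equals $-\infty$ otherwise.

**Definition 2.2.** A function $\tau:G\times G\to\{-\infty\}\cup[0,\infty)$ is a *margin function* if:

(M1) $\tau(x,x)=0$ for all $x\in G$;

(M2) $\tau(x,y)+\tau(y,z)\le\tau(x,z)$ for all $x,y,z\in G$; and

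(M3) $\tau$ is upper semicontinuous (u.s.c.).

A mapping $F$ *realizes* $\tau$ if it is continuous on $G$ and $\tau_F=\tau$ on $G\times G$.

Margin functions are the time separations of [9, Definition 3.2] that omit the value $+\infty$.

**Proposition 2.3.** *Let $F$ be continuous on $G$, let $x,y\in G$, and let $\epsilon\ge0$.*

*(i) $F(x)\le^m_\epsilon F(y)$ if and only if $\tau_F(x,y)\ge\epsilon$, and $F(x)<^m_\epsilon F(y)$ if and only if $\tau_F(x,y)>\epsilon$.*

*(ii) $F(x)=F(y)$ if and only if $\tau_F(x,y)\ge0$ and $\tau_F(y,x)\ge0$.*

*(iii) If $x_n\to x$ and $y_n\to y$ in $G$, $k_n\to0$, and $F(x_n)\le^m_{\epsilon}F(y_n)+k_n$, then $F(x)\le^m_\epsilon F(y)$.*

*(iv) $\tau_F$ is a margin function.*

*Proof.* (i) The set $F(y)\dot-F(x)$ is closed and lies in a translate of $F(y)$, so it is compact. If it met $ne+K$ for every $n$, dividing by $n$ would give $-e\in K$, which is impossible. Thus $\tau_F(x,y)<\infty$, and by compactness the supremum is attained whenever it is nonnegative. This gives the first equivalence. The second follows from $\operatorname{int}K=\bigcup_{t>0}(te+K)$.

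(ii) Suppose that $k+F(x)\subseteq F(y)$ and $k'+F(y)\subseteq F(x)$ with $k,k'\in K$. Then $k+k'=0$, so $k=k'=0$ and $F(x)=F(y)$. The converse is clear.

(iii) Choose $d_n\in\epsilon e+K$ with $d_n+F(x_n)\subseteq F(y_n)+k_n$. The sets $F(x)\cup\bigcup_nF(x_n)$ and $F(y)\cup\bigcup_nF(y_n)$ are compact. Hence a subsequence of $\{d_n\}$ converges to some $d\in\epsilon e+K$, and continuity gives $d+F(x)\subseteq F(y)$.

(iv) Condition (M1) follows from $F(x)\dot-F(x)=\{0\}$, (M2) follows by adding translation vectors, and (M3) follows from (i) and (iii). □

We will use Nachbin's separation theorem in its form for preorders.

**Lemma 2.4.** ([10]; [11, Theorem 2.4 and Lemma 3.5]) *Let $S$ be a compact space with a closed preorder. If $U$ is a closed increasing set, $L$ is a closed decreasing set and $U\cap L=\emptyset$, then some continuous order-preserving function $\phi:S\to[0,1]$ equals $1$ on $U$ and $0$ on $L$.*

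## 3. Realization of the approximate order relations

Let $G$ be compact, and let $\tau\le1$ be a margin function on $G$. We call $u:G\to\mathbb R$ a *potential* if

$$u(x)+\tau(x,y)\le u(y)\qquad\text{for all }x,y\in G.$$

The functions $g(y):=\max_{x\in G}\tau(x,y)$ and $g^*(x):=\max_{y\in G}\tau(x,y)$ are u.s.c. and take values in $[0,1]$. By (M2), $g$ and $-g^*$ are potentials. For each $x_0\in G$, the function

$$w_{x_0}(y):=\max\{g(y),\,2+\tau(x_0,y)\}\tag{3.1}$$

is a u.s.c. potential with values in $[0,3]$. It satisfies $w_{x_0}(x_0)=2$ and

$$t\le\tau(x_0,y)\iff t\le w_{x_0}(y)-w_{x_0}(x_0)\qquad(t\ge0).\tag{3.2}$$

We first replace these potentials by countably many continuous ones with a common bound. The lemma is a bounded form of the representation by rushing functions in [9], and the preorder in its proof is the "product trick" used there.

**Lemma 3.1.** *Let $G$ be compact and let $\tau\le1$ be a margin function on $G$. There are continuous potentials $u_n:G\to[0,5]$, $n\ge1$, such that, for $x,y\in G$ and $t\ge0$,*

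$$t\le\tau(x,y)\iff t\le u_n(y)-u_n(x)\ \text{ for all }n.$$

*Proof.* Fix $x_0,y_0\in G$ and $t_0\ge0$ with $t_0>\tau(x_0,y_0)$, and put $w:=w_{x_0}$. By (3.2), we can choose $c$ with $w(y_0)<c<2+t_0$. The function

$$w'(x):=\min\{5-g^*(x),\,c-\tau(x,y_0)\}$$

is a lower semicontinuous potential. Since $w\le3<5-g^*$ and $w(x)+\tau(x,y_0)\le w(y_0)<c$, we have $0\le w<w'\le5$.

On $G\times[-1,6]$, let $(x,s)\sqsubseteq(y,t)$ mean that $t\le s+\tau(x,y)$. By (M1)–(M3), this is a closed preorder. The set $U:=\{(x,s):s\le w(x)\}$ is closed and increasing, the set $L:=\{(x,s):s\ge w'(x)\}$ is closed and decreasing, and they are disjoint. Take $\phi$ from Lemma 2.4 and put

$$u(x):=\int_0^5\phi(x,s)\,ds .$$

Then $u$ is continuous and $w\le u\le w'$. Note that $\phi(x,s)=1$ for $s\le0$ and $\phi(x,s)=0$ for $s\ge5$. Hence, if $r:=\tau(x,y)\ge0$, then

$$u(x)+r=\int_{-r}^5\phi(x,s)\,ds\le\int_{-r}^5\phi(y,s+r)\,ds=u(y).$$

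Thus $u$ is a potential, and $u(y_0)-u(x_0)\le c-2<t_0$.

The open sets $\{(x,y,t):u(y)-u(x)<t\}$ obtained in this way cover the separable metric space $\{(x,y,t)\in G\times G\times[0,\infty):t>\tau(x,y)\}$. A countable subcover gives the required sequence. □

**Theorem 3.2.** *Let $G\subseteq X$ be nonempty and compact, and let $\tau\le T$ be a margin function on $G$, where $T>0$. If $\dim Y\ge2$, there is a continuous compact-valued mapping $F:X\to2^Y$, with $\operatorname{diam}\bigcup_{x\in X}F(x)\le11T\|e\|$, such that*

$$F(y)\dot-F(x)=\{te:0\le t\le\tau(x,y)\}\qquad(x,y\in G).\tag{3.3}$$

*In particular, $F$ realizes $\tau$. If $\dim Y\ge3$, the values of $F$ can also be taken convex.*

*Proof.* By scaling, we may assume that $T=1$. Use the Tietze theorem to extend the functions of Lemma 3.1 to continuous functions $u_n:X\to[0,5]$, and put $u_0:=u_1+5$. Then $u_0$ is a potential on $G$, and $u_0\ge u_n$ on $X$ for all $n$.

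If $\dim Y\ge3$, choose $f_1,f_2$ so that $e,f_1,f_2$ are linearly independent. If $\dim Y=2$, choose $f_1$ independent of $e$ and put $f_2:=0$. In both cases, arrange that $\|f_1\|+\|f_2\|\le\|e\|$. Let $v_0:=0$, let $v_n:=f_1/n+f_2/n^2$ for $n\geq1$, and put

$$S(x):=\bigcup_{n\ge0}\big(v_n+[0,u_n(x)]\,e\big).$$

The $n$th segment lies within distance $\|v_n\|$ of the segment with index $0$. Hence $S(x)$ is compact, and the finite partial unions converge to it in the Hausdorff metric, uniformly in $x$. Thus $S$ is continuous.

Let $F(x):=\operatorname{conv}S(x)$ if $\dim Y\ge3$, and let $F(x):=S(x)$ if $\dim Y=2$. Then $F$ is continuous and compact-valued. The diameter bound follows from $0\le u_n\le10$.

Let $\pi$ be the projection of $\operatorname{span}\{e,f_1,f_2\}$ onto $\operatorname{span}\{f_1,f_2\}$ along $e$. The set $Q:=\pi(F(x))$ does not depend on $x$. Moreover,

$$F(x)\cap\pi^{-1}(v_n)=v_n+[0,u_n(x)]\,e\qquad(n\ge0).\tag{3.4}$$

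This is clear if $F=S$. In the convex case, the points $v_n$ lie on a parabola and are therefore extreme points of $Q$. So a convex combination of points of $S(x)$ that projects to $v_n$ involves only points of the $n$th segment.

Now let $x,y\in G$ and $k+F(x)\subseteq F(y)$. Then $k\in\operatorname{span}\{e,f_1,f_2\}$ and $\pi(k)+Q\subseteq Q$, so $k=te$ for some $t\in\mathbb R$. By (3.4), $t\ge0$ and $t+u_n(x)\le u_n(y)$ for all $n$. Lemma 3.1 gives $t\le\tau(x,y)$.

Conversely, if $0\le t\le\tau(x,y)$, then $te+S(x)\subseteq S(y)$, and hence $te+F(x)\subseteq F(y)$. This proves (3.3). Since $te\in\epsilon e+K$ exactly when $t\ge\epsilon$, we obtain $\tau_F=\tau$. □

**Remark 3.3.** (i) Every margin function on a compact set is bounded above, so Theorem 3.2 is a converse of Proposition 2.3 (iv). For compact $G$ and $\dim Y\geq2$, the relations $\le^m_\epsilon$ and $<^m_\epsilon$ therefore obey no restriction beyond (M1)–(M3), whatever $K$ and $e$ are.

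(ii) By (3.3), $I^m_e(F(x),F(y))=-\tau(x,y)$ on all of $G\times G$. We do not characterize the finite positive values that $I^m_e$ can take for other mappings. They play no role in Definition 2.1.

(iii) The construction uses the known fact that the upper boundary of a compact convex set in $\mathbb R^3$ can be discontinuous over the extreme points of its projection; see [12, Example 2.3].

The next example shows that dimension one is insufficient, even with nonconvex values.

**Example 3.4.** Let $Y=\mathbb R$, $K=\mathbb R_+$, $e=1$ and $G=[0,3]$. For $s\in[0,1]$, put $\tau(2,s)=0$ and $\tau(s,3)=s$. Put $\tau(2,3)=1$, $\tau=0$ on the diagonal, and $\tau=-\infty$ elsewhere. This is a margin function.

Suppose that $F$ realizes it. On the real line, a nonnegative margin $\tau_F(x,y)$ is the largest element of $F(y)\dot-F(x)$. Hence $F(2)+s\subseteq F(s)+s\subseteq F(3)$ for all $s\in[0,1]$. For $x\ne2$ close to $2$, we have $F(x)\subseteq F(2)+[-\frac12,\frac12]$, and so $F(x)+\frac12\subseteq F(3)$. This contradicts $\tau(x,3)=-\infty$.

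## 4. A lower bound for convex values in the plane

Every two-dimensional triple $(Y,K,e)$ is linearly isomorphic to $(\mathbb R^2,\mathbb R^2_+,(1,1))$. Up to and including Theorem 4.3, we work with this triple and the maximum norm. We write $h_A(p):=\max_{a\in A}\langle p,a\rangle$.

**Lemma 4.1.** *Let $A,B\subseteq\mathbb R^2$ be nonempty compact convex sets with $A\le^mB$ and $A\nleq^m_\delta B$, where $\delta>0$. Put $\sigma:=h_B-h_A$. Then at least one of the following holds:*

*(a) $\sigma(\rho,1-\rho)<\delta$ for some $\rho\in[0,1]$;*

*(b) $\sigma(1,s)+\sigma(-1,t)<\delta(s+t)$ for some $s,t$ with $s+t>0$;*

*(c) $\sigma(s,1)+\sigma(t,-1)<\delta(s+t)$ for some $s,t$ with $s+t>0$.*

*Proof.* The nonempty set $B\dot-A$ is defined by the inequalities $\langle p,k\rangle\le\sigma(p)$, $p\in\mathbb R^2$. Adding $k_1\ge\delta$ and $k_2\ge\delta$ makes this system inconsistent. Four of its inequalities define a compact rectangle, so some finite subsystem is inconsistent. By Helly's theorem, so is a subsystem of at most three inequalities.

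Apply Farkas' lemma to that subsystem, and let $\mu_1,\mu_2\ge0$ be the multipliers of the two added inequalities, with multiplier zero for one that is absent. They are not both zero, because $B\dot-A\ne\emptyset$. Normalize so that $\mu_1+\mu_2=1$.

If both are positive, only one other inequality occurs, and we obtain (a). If $\mu_1=0$, positive homogeneity gives vectors $p,q$, possibly with one of them zero, such that $p+q=(0,1)$ and $\sigma(p)+\sigma(q)<\delta$. By continuity of $\sigma$, we may assume $p_1\ne0$, and by symmetry $p_1>0$. Division by $p_1$ gives (b). The case $\mu_2=0$ gives (c). □

Let $n\ge2$ and $[n]:=\{1,\dots,n\}$. Call a family $\mathcal I$ of subsets of $[n]$ *separating* if, for all disjoint $P,Q\subseteq[n]$ with one or two elements each, some $I\in\mathcal I$ contains $P$ and misses $Q$. There is a separating family with at most $\ell:=\lceil64\ln n\rceil$ members. Indeed, $\ell$ independent uniformly random subsets fail to be separating with probability at most $n^4(15/16)^\ell<1$. This is the standard random construction of cover-free families; see [13] for such families.

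**Theorem 4.2.** *Let $n\geq2$ and let $\mathcal I$ be a separating family on $[n]$. Let $M$, $A_j,Z_j$ $(j\in[n])$ and $B_I,C_I$ $(I\in\mathcal I)$ be nonempty compact convex subsets of $\mathbb R^2$. Assume the following:*

*(i) $A_i\le^mB_I$ for $i\in I$, and $C_I\le^mZ_j$ for $j\notin I$;*

*(ii) $B_I\le^mM\le^mC_I$ and $B_I\le^m_1C_I$ for all $I\in\mathcal I$; and*

*(iii) $A_j\nleq^m_{1/16}Z_j$ for all $j\in[n]$.*

*Then $n\le38\operatorname{diam}M+18$.*

*Proof.* Put $\delta:=1/16$ and $\Delta:=\operatorname{diam}M$. Since $\mathcal I$ is separating, we have $A_j\le^mM\le^mZ_j$ for all $j$, and $A_i\le^m_1Z_j$ for $i\ne j$. Fix $k^j\in K$ with $A_j+k^j\subseteq M$. Apply Lemma 4.1 to each pair $(A_j,Z_j)$, and partition $[n]$ into $J_a,J_b,J_c$ according to one alternative that holds.

*Step 1: $|J_a|\le6\Delta+2$.* Let $\rho_j$ be the number in (a) for $j\in J_a$. Put $r(\rho):=(\rho,1-\rho)$ and $\psi_i(\rho):=(h_M-h_{A_i})(r(\rho))$. At each $r(\rho)$, we have $h_{A_j}\le h_M\le h_{Z_j}$, and $h_{A_i}+1\le h_{Z_j}$ for $i\ne j$. Hence

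$$\psi_i(\rho_i)<\delta,\qquad\psi_i(\rho_j)>1-\delta\qquad(i,j\in J_a,\ i\ne j).$$

Moreover,

$$\psi_i(\rho)=(h_M-h_{A_i+k^i})(r(\rho))+\langle r(\rho),k^i\rangle .$$

The first term is $2\Delta$-Lipschitz in $\rho$, because $A_i+k^i\subseteq M$. The second term is affine.

Suppose that $j,i,j'\in J_a$ are distinct and $\rho_j\le\rho_i\le\rho_{j'}$. At one of $\rho_j,\rho_{j'}$, the affine term is no larger than at $\rho_i$. Therefore $1-2\delta<2\Delta(\rho_{j'}-\rho_j)$. Consequently, if $[0,1]$ is cut into $\lfloor3\Delta\rfloor+1$ equal intervals, each contains $\rho_j$ for at most two indices. This proves the bound.

*Step 2: two partitions of $J_b$.* For $j\in J_b$, take $s_j,t_j$ from (b), and put

$$p_j:=(1,s_j),\qquad q_j:=(-1,t_j),\qquad\alpha_j:=s_j+t_j>0 .$$

We claim that, if $S$ is compact and convex, $k\in K$, $A_j+k\subseteq S$ and $S\le^mZ_j$, then

$$k_2<\delta,\qquad(h_S-h_{A_j+k})(p_j)<\delta\alpha_j,\qquad(h_S-h_{A_j+k})(q_j)<\delta\alpha_j.\tag{4.1}$$

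Indeed, the functional $\Phi_j(S):=h_S(p_j)+h_S(q_j)$ satisfies $\Phi_j(S+k)=\Phi_j(S)+\alpha_jk_2$, so it is increasing for $\le^m$. Thus

$$\alpha_jk_2+(h_S-h_{A_j+k})(p_j)+(h_S-h_{A_j+k})(q_j)=\Phi_j(S)-\Phi_j(A_j)<\delta\alpha_j .$$

All three terms on the left are nonnegative, which proves (4.1).

Choose $a^j,b^j\in A_j$ maximizing $\langle p_j,\cdot\rangle$ and $\langle q_j,\cdot\rangle$, respectively. By (4.1), $0\le k^j_2<\delta$. Hence all the second coordinates $a^j_2,b^j_2$ lie in one interval of length $\Delta+\delta$. Cut it into at most $4\Delta+2$ intervals of length at most $1/4$.

Partition $J_b$ into *right classes* according to the interval containing $a^j_2$, and into *left classes* according to the interval containing $b^j_2$. There are at most $8\Delta+4$ classes in total.

*Step 3: every nonempty $J\subseteq J_b$ meets some class in exactly one or two elements.* Suppose not. Choose $j\in J$ with the largest $s_j$ and $j'\in J$ with the largest $t_{j'}$, and put $\omega:=s_j+t_{j'}$. Since $s_i+t_i>0$, every $i\in J$ satisfies

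$$0<\alpha_i\le\omega,\qquad0\le s_j-s_i\le\omega,\qquad0\le t_{j'}-t_i\le\omega.\tag{4.2}$$

By our supposition, there are $i,i'\in J\setminus\{j,j'\}$ with $i$ in the right class of $j$ and $i'$ in the left class of $j'$. Take $I\in\mathcal I$ containing $i,i'$ and missing $j,j'$. Choose $c,c'\in K$ and $d\in e+K$ with

$$B_I+c\subseteq M,\qquad M+c'\subseteq C_I,\qquad B_I+d\subseteq C_I,$$

and put $v:=d-c-c'$.

Choose $k\in K$ with $A_i+k\subseteq B_I$. The points $y:=a^i+k+c$ and $z:=a^j+k^j$ belong to $M$, and $y+v+c'=a^i+k+d$ belongs to $C_I$. Applying (4.1) to the inclusion $A_i+k+c\subseteq M$ gives

$$k_2+c_2<\delta,\qquad\langle p_i,z-y\rangle<\delta\alpha_i.\tag{4.3}$$

Applying it to the inclusion $A_j+k^j+c'\subseteq C_I$ gives

$$k^j_2+c'_2<\delta,\qquad\langle p_j,y+v-z\rangle<\delta\alpha_j.\tag{4.4}$$

Since $i$ and $j$ lie in the same right class, $z_2-y_2\le\frac14+\delta$. Combining (4.2)–(4.4), we obtain

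$$\langle p_j,v\rangle<(s_j-s_i)(z_2-y_2)+\delta(\alpha_i+\alpha_j)\le\Big(\frac14+3\delta\Big)\omega=\frac7{16}\,\omega .$$

The same argument, with the indices $i',j'$, the points $b^{i'},b^{j'}$ and the same vectors $c,c',d$, gives $\langle q_{j'},v\rangle<\frac7{16}\omega$. Since $p_j+q_{j'}=(0,\omega)$, it follows that $v_2<7/8$. However, (4.3) and (4.4) give

$$v_2=d_2-c_2-c'_2>1-2\delta=7/8,$$

a contradiction.

*Step 4: counting.* Starting from $J=J_b$, repeatedly delete the one or two elements given by Step 3. Each deletion exhausts a class, so $|J_b|\le16\Delta+8$. Exchanging the coordinates gives the same bound for $J_c$. With Step 1, we obtain $n\le38\Delta+18$. □

Let $\Delta(N)$ be the infimum of the numbers $\Delta$ such that every margin function $\tau\le1$ on an $N$-point set is realized by convex values in $\mathbb R^2$, each of diameter at most $\Delta$.

**Theorem 4.3.** *As $N\to\infty$,*

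$$\frac N{76}-O(\ln N)\le\Delta(N)\le4N+4 .$$

*The upper bound holds for every $N$.*

*Proof.* For $n\ge2$, take a separating family $\mathcal I$ with at most $\lceil64\ln n\rceil$ members. Let $H_n$ consist of distinct points $\mathsf m$, $\mathsf a_j,\mathsf z_j$ $(j\in[n])$ and $\mathsf b_I,\mathsf c_I$ $(I\in\mathcal I)$. Give it the partial order generated by

$$\mathsf a_i\preceq\mathsf b_I\ \ (i\in I),\qquad\mathsf b_I\preceq\mathsf m\preceq\mathsf c_I,\qquad\mathsf c_I\preceq\mathsf z_j\ \ (j\notin I).$$

Put $\tau_n(x,y):=1$ if there is an $I$ with $x\preceq\mathsf b_I$ and $\mathsf c_I\preceq y$. Put $\tau_n(x,y):=0$ for the other pairs with $x\preceq y$, and $\tau_n(x,y):=-\infty$ otherwise.

If $x\preceq y\preceq z$, at most one of $\tau_n(x,y)$ and $\tau_n(y,z)$ equals $1$, and if one does, then $\tau_n(x,z)=1$. Hence $\tau_n$ is a margin function. Also $\tau_n(\mathsf a_j,\mathsf z_j)=0$, since no $I$ both contains and misses $j$. By Theorem 4.2, every planar convex-valued realization $F$ of $\tau_n$ satisfies

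$$\operatorname{diam}F(\mathsf m)\ge(n-18)/38.\tag{4.5}$$

For large $N$, take the largest $n$ with $2n+2\lceil64\ln n\rceil+1\le N$. Enlarge $H_n$ to $N$ points by adding points comparable only to themselves. Since $n=N/2-O(\ln N)$, the lower bound follows.

For the upper bound, let $\tau\le1$ be a margin function on $\{x_1,\dots,x_N\}$, and put $\xi_i:=7^{\,i-N}$. Let $\varphi_x$ be the piecewise affine function on $[\xi_1,1]$ interpolating the values

$$\varphi_x(\xi_i)=4i+w_{x_i}(x),$$

where $w_{x_i}$ is given by (3.1). Its increments between consecutive nodes lie in $[1,7]$, and each interval is seven times as long as the preceding one. So $\varphi_x$ is concave, and

$$F(x):=\{(\xi,0)+te:\xi_1\le\xi\le1,\ 0\le t\le\varphi_x(\xi)\}$$

is compact and convex, with diameter at most $4N+4$. All these sets have the same projection along $e$. As in Theorem 3.2, it follows that

$$F(y)\dot-F(x)=\{te:0\le t\le w_{x_i}(y)-w_{x_i}(x)\text{ for all }i\}.$$

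Since the $w_{x_i}$ are potentials and satisfy (3.2), this is (3.3). □

We return to an arbitrary triple $(Y,K,e)$.

**Corollary 4.4.** *Every margin function on every nonempty compact subset of a normed space is realized by a compact-valued mapping into $Y$ if and only if $\dim Y\ge2$. The same holds with compact convex values if and only if $\dim Y\ge3$. In each case, the condition is already necessary for $G=[0,1]$.*

*Proof.* Theorem 3.2 gives sufficiency. Example 3.4, after rescaling $G$, excludes dimension one. It remains to exclude convex values in dimension two.

Place disjoint copies of the sets $H_n$, $n\geq2$, in $(0,1)$. Put the points $\mathsf a_j,\mathsf b_I,\mathsf m$ of $H_n$ within $1/n$ of $0$, and its points $\mathsf c_I,\mathsf z_j$ within $1/n$ of $1$. Let $\tau=\tau_n$ on $H_n\times H_n$, $\tau(0,1)=1$, $\tau=0$ on the diagonal, and $\tau=-\infty$ elsewhere.

Conditions (M1) and (M2) are clear. Comparable pairs from the sets $H_n$ accumulate only at $(0,0)$, $(0,1)$ and $(1,1)$, and those of margin $1$ accumulate only at $(0,1)$. Thus (M3) holds. The values of a continuous realization on $[0,1]$ would have bounded diameters, contrary to (4.5). □

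**Remark 4.5.** (i) By Theorem 3.2, diameter $11\|e\|$ suffices for all $N$ if one either adds a third dimension or drops convexity.

(ii) Theorem 4.2 is an order law specific to the plane. After scaling, it says that if $\operatorname{diam}M\le1$, if (i) and (ii) hold with $\le^m_\epsilon$ in place of $\le^m_1$ for some $\epsilon>0$, and if $n>38/\epsilon+18$, then $A_j\le^m_{\epsilon/16}Z_j$ for some $j$.

(iii) The obstruction in [8] depends on the number of parameters describing the sets. Theorem 4.2 allows arbitrary compact convex sets.

## 5. Solution sets, convergence and well-posedness for (SOP)

Let $G$ be compact and let $F$ be continuous. Put $g_F(x):=\max_{y\in G}\tau_F(y,x)$. By Proposition 2.3,

$$W_m(\epsilon,G)=\{g_F\le\epsilon\}\quad(\epsilon\ge0),\qquad E_m(\epsilon,G)=\{g_F<\epsilon\}\quad(\epsilon>0),$$

and

$$E_m(G)=\{x\in G:\text{for all }y\in G,\ \tau_F(y,x)\ge0\Rightarrow\tau_F(x,y)\ge0\}.$$

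Knowing all the solution sets of (SOP) is therefore the same as knowing the pair $(E_m(G),g_F)$. We now list the possible pairs.

**Theorem 5.1.** *Let $G\subseteq X$ be nonempty and compact, and let $\dim Y\ge2$. For $E\subseteq G$ and $g:G\to[0,\infty)$, the following are equivalent:*

*(i) $E=E_m(G)$ and $g=g_F$ for some continuous compact-valued $F:X\to2^Y$;*

*(ii) $E$ is a nonempty $\mathrm G_\delta$ set, and $g$ is u.s.c. and vanishes on $E$.*

*If (ii) holds, $F$ can be chosen injective on $G$, and also convex-valued if $\dim Y\ge3$.*

*Proof.* Assume (i). The function $g_F$ is u.s.c. by compactness, and it vanishes on $E$ by (M1) and (M2). The preorder $\{\tau_F\ge0\}$ is closed, so every chain has a lower bound by compactness. Zorn's lemma gives $E\ne\emptyset$. Finally, $G\setminus E$ is a projection of the $\sigma$-compact set $\{(y,x):\tau_F(y,x)\ge0>\tau_F(x,y)\}$. Thus $E$ is a $\mathrm G_\delta$ set.

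Assume (ii). Write $G\setminus E=\bigcup_{i\ge1}Q_i$ with each $Q_i$ closed, and put

$$\theta(x):=\max\Big\{g(x),\ d(x,E),\ \sup_i\,i^{-1}\mathbf 1_{Q_i}(x)\Big\}.$$

This function is u.s.c., and its zero set is $E$. Choose $r_0>\max\theta$ and let $r_n:=2^{-n}r_0$. For $n\ge0$, take a finite $r_n$-net $P_n\subseteq E$ of $E$, and define the closed set

$$R_n:=\{(p,x)\in P_n\times G:\theta(x)\ge r_n/2,\ \|p-x\|\le2r_n\}\subseteq E\times(G\setminus E).$$

On $\bigcup_nR_n$, put

$$\tau(p,x):=\max\big\{\min\{g(x),r_n\}:(p,x)\in R_n\big\}.$$

Put $\tau=0$ on the diagonal and $\tau=-\infty$ elsewhere.

Every comparable pair off the diagonal goes from $E$ to $G\setminus E$, so (M2) holds. The sets $R_n$ approach the diagonal, so $\{\tau\ge0\}$ is closed. For $t>0$, the set $\{\tau\ge t\}$ is the union of the finitely many closed sets $\{(p,x)\in R_n:g(x)\ge t\}$ with $r_n\ge t$. Hence $\tau$ is a margin function.

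Let $x\in G\setminus E$, and choose $n$ with $r_n/2\le\theta(x)<r_n$. Then $d(x,E)<r_n$ and $g(x)<r_n$. Therefore some $p\in P_n$ satisfies $(p,x)\in R_n$ and $\tau(p,x)=g(x)$. Also, $\tau(y,x)\le g(x)$ for all $x,y\in G$, and a point of $E$ has no predecessor other than itself.

Thus the mapping $F$ given by Theorem 3.2 satisfies $E_m(G)=E$ and $g_F=g$. It is injective on $G$ by Proposition 2.3 (ii). □

We turn to convergence. Let $\operatorname{Li}$ and $\operatorname{Ls}$ denote the lower and upper Painlevé-Kuratowski limits. Call $(G_n,G,\epsilon_n,\epsilon)$ *admissible* if $G$ is nonempty and compact, the sets $G_n\subseteq X$ are nonempty, and

$$\sup_{x\in G_n}d(x,G)\to0,\qquad G\subseteq\operatorname{Li}G_n,\qquad0\le\epsilon_n\to\epsilon .$$

These are the hypotheses on the perturbations in [6, Section 4]. They imply that every sequence $x_n\in G_n$ has a subsequence converging to a point of $G$.

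**Proposition 5.2.** *Let $F$ be continuous and compact-valued on $X$.*

*(i) $E_m(\epsilon,G)\subseteq\operatorname{Li}E_m(\epsilon_n,G_n)$ for all admissible data with $\epsilon>0$.*

*(ii) $\operatorname{Ls}W_m(\epsilon_n,G_n)\subseteq W_m(\epsilon,G)$ for all admissible data if and only if $\tau_F^+:=\max\{\tau_F,0\}$ is continuous on $X\times X$.*

*Proof.* (i) Let $x\in E_m(\epsilon,G)$, and choose $x_n\in G_n$ with $x_n\to x$. Suppose that $x_n\notin E_m(\epsilon_n,G_n)$ infinitely often. Along a subsequence, there are $y_n\in G_n$ with $\tau_F(y_n,x_n)\ge\epsilon_n$ and $y_n\to y\in G$. By (M3), $\tau_F(y,x)\ge\epsilon$, which contradicts $g_F(x)<\epsilon$.

(ii) Assume that $\tau^+_F$ is continuous. Let $x_n\in W_m(\epsilon_n,G_n)$ converge to $x$ along a subsequence, so that $x\in G$. For $y\in G$, choose $y_n\in G_n$ with $y_n\to y$. Passing to the limit in $\tau_F^+(y_n,x_n)\le\epsilon_n$ gives $\tau_F^+(y,x)\le\epsilon$. Hence $x\in W_m(\epsilon,G)$.

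If the u.s.c. function $\tau_F^+$ is not continuous, there are $(y_n,x_n)\to(y,x)$ and $\epsilon\ge0$ with $\tau_F^+(y_n,x_n)\le\epsilon<\tau_F^+(y,x)$. The inclusion then fails for $G_n=\{x_n,y_n\}$, $G=\{x,y\}$ and $\epsilon_n=\epsilon$. □

**Example 5.3.** Let $X=\mathbb R$, $G=[0,1]$ and $\dim Y\geq3$. Given $\eta\in(0,1)$, take a closed nowhere dense set $C\subseteq G$ of Lebesgue measure greater than $1-\eta$. Apply Theorem 5.1 with $E=G\setminus C$ and $g=\mathbf 1_C$. We obtain a continuous mapping with compact convex values such that $W_m(\epsilon,G)=G\setminus C$ for every $\epsilon\in[0,1)$. This set has measure less than $\eta$. Yet the constant data $G_n=G$, $\epsilon_n=\epsilon$ give $\operatorname{Ls}W_m(\epsilon_n,G_n)=G$.

**Remark 5.4.** (i) Proposition 5.2 (i) is the case $\epsilon>0$ of [6, Corollary 4.9]. The proof above needs only semicontinuity of the scalarization.

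(ii) Example 5.3 shows that Corollaries 4.6 and 4.7 of [6], and hence Theorem 4.5 there, do not hold as stated. Their proofs use Lemma 4.4 of [6], which asserts the continuity of $I^m_e(F(x),F(y))$ for continuous compact-valued $F$.

That assertion already fails for intervals. Take $Y=\mathbb R$, $K=\mathbb R_+$ and $e=1$. Let $F(x)=[x,1]$ on $[0,1]$ and $F(2)=[-1,0]$, and extend $F$ continuously to $\mathbb R$. Then $I^m_e(F(2),F(x))$ equals $-1$ at $x=0$ and $+\infty$ for $0<x\le1$. Requiring the scalarization to be finite everywhere would force all values of $F$ to be translates of one set.

Finally, we recall two notions from [6]. Put

$$L(\bar x,k,\alpha):=\{x\in G:F(x)\le^mF(\bar x)+\alpha k\}.$$

Problem (SOP) is *DH-well-posed* at $\bar x\in W_m(G)$ if $\inf_{\alpha>0}\operatorname{diam}L(\bar x,k,\alpha)=0$ for every $k\in K$. It is *generalized L-well-posed* if a sequence $\{x_n\}\subseteq G$ has a cluster point in $W_m(G)$ whenever

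$$F(x_n)\le^mF(y_n)+k_n,\qquad y_n\in W_m(G),\quad k_n\in K,\quad k_n\to0.\tag{5.1}$$

**Theorem 5.5.** *Let $G\subseteq X$ be compact, let $E\subseteq W$ be nonempty $\mathrm G_\delta$ subsets of $G$, and let $\dim Y\ge2$. There is a continuous compact-valued mapping $F$, convex-valued if $\dim Y\ge3$, such that:*

*(i) $E_m(G)=E$ and $W_m(G)=W$;*

*(ii) (SOP) is DH-well-posed at $\bar x\in W$ if and only if $\bar x\in E$; and*

*(iii) (SOP) is generalized L-well-posed if and only if $W$ is closed.*

*Proof.* Write $G\setminus W=\bigcup_{i\geq1}Q_i$ with each $Q_i$ closed. Apply Theorem 5.1 to $E$ and $g:=\sup_ii^{-1}\mathbf 1_{Q_i}$, choosing $F$ injective on $G$. This gives (i).

Let $L_0:=\{x\in G:F(x)\le^mF(\bar x)\}$. Every set $L(\bar x,k,\alpha)$ contains $L_0$. By Proposition 2.3 (iii), every cluster point of a sequence $x_n\in L(\bar x,k,1/n)$ lies in $L_0$. Since $G$ is compact, DH-well-posedness at $\bar x$ is equivalent to $L_0=\{\bar x\}$. As $F$ is injective, this means that $\bar x\in E$. This proves (ii).

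If (SOP) is generalized L-well-posed, taking $x_n=y_n$ and $k_n=0$ in (5.1) shows that $W$ is closed. Conversely, let $W$ be closed and let (5.1) hold. Along a subsequence, $x_n\to x\in G$ and $y_n\to y\in W$. Proposition 2.3 (iii) gives $\tau_F(x,y)\ge0$. By (M2), $g_F(x)\le g_F(y)=0$, so $x\in W$. This proves (iii). □

**Example 5.6.** Let $G=[0,1]$, and let $E=W$ be the set of irrational points of $G$. Theorem 5.5 gives a continuous objective with compact convex values in $\mathbb R^3$ for which (SOP) is DH-well-posed at every weak m-minimal solution but is not generalized L-well-posed. Thus the conclusion of [6, Proposition 5.7 (i)], which is L-well-posedness at a point, cannot be strengthened to generalized L-well-posedness, even when its hypothesis holds at every weak solution.
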